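# The Bit Cost of Efficient Empirical Likelihood Inference over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood can be computed over a decentralized network if neighbours exchange real vectors for an unlimited number of rounds. This article asks how many bits are needed to retain its first-order efficiency. For a connected network with $K$ nodes, let $\Gamma$ be the average over nodes $v$ of $\sum_s 1/|B(v,s)|$, where $B(v,s)$ is the ball of radius $s$ and $s$ runs up to the diameter. In the $r$-dimensional Gaussian location model, under the least favourable allocation of the sample, keeping a fraction $1-\varepsilon\ge 3/4$ of the Fisher information costs $\Theta(r\{\Gamma+\log(1/\varepsilon)\})$ expected bits per node. The constants are absolute, the network is arbitrary, and the lower bound allows unlimited interaction. One pass over a suitable spanning tree attains the bound. Under second moment conditions, and with a growing sample at the output node, this pass reproduces the pooled empirical likelihood ratio to first order as $\varepsilon\to0$. For any prescribed allocation in the Gaussian model, randomized one-pass protocols are also optimal on all links simultaneously, up to constant factors and an additive $\log(\log K/\varepsilon)$ bits per link and coordinate.

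## 1. Introduction

Large datasets are often held by many machines, each of which communicates only with a few neighbours. Inference over such a network needs no central machine, and one reason for preferring it is the heavy traffic that a centre would have to carry.

Empirical likelihood (Owen, 1990; Qin and Lawless, 1994) is attractive here because it requires only moment conditions. Du and Wang (2024) computed it over a decentralized network by fusing local Lagrange multipliers, and proved Wilks' theorem for the limits of two ADMM algorithms. They also suggested pruning the network to a depth-first, breadth-first or shortest-path spanning tree. Their algorithms exchange real vectors, and their chi-squared limit lets the number of iterations diverge. It remains unknown how much communication the inference requires, and how this depends on the network.

Communication limits are well developed when there is a central machine or a common blackboard (Duchi et al., 2014; Braverman et al., 2016; Barnes, Han and Özgür, 2020; Szabó, Vuursteen and van Zanten, 2023). For general networks, the main tool has been the cut-set bound (Ayaso, Shah and Dahleh, 2010; Su and El Gamal, 2010; Xu and Raginsky, 2017). In our problem it asks for only $O(\log(1/\varepsilon))$ bits across each cut, so it cannot distinguish a ring from a grid. Chattopadhyay and Rudra (2015) obtained topology-dependent bounds for discrete functions. Yang, Grover and Kar (2017) improved on the cut-set bound for Gaussian sums on trees. Their bounds meet when $\varepsilon K\to0$, whereas efficiency needs only $\varepsilon\to0$.

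The closest lower bounds concern the coin problem in data streams (Braverman, Garg and Woodruff, 2020; Braverman et al., 2024). In network terms, they show that sweeps along a path need order $\log K$ bits per link to approximate a sum of $K$ random signs. We borrow their idea of splitting the information in a message according to the distance it has travelled.

On a general network the cuts belonging to different distances cross one another, so the same bits might serve many distances. We handle this with slabs, defined by distance from the output node. Slabs are nested around every link, and this makes a sequence of conditional entropies telescope for any interactive protocol. A packing argument shows that, on every graph, replacing balls by components of slabs loses only $O(1)$ bits per node. A matching routing construction and a fixed-point choice of the local sample sizes then identify the cost.

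Section 2 states the communication limits and Section 3 gives the algorithms. Section 4 treats particular networks, and shows that each of the three standard spanning trees can raise the cost by a factor of order $\log K$. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

Let $G=(V,E)$ be a connected graph with $K\ge2$ nodes, distance $d$, diameter $D$ and closed balls $B(v,s)$. A node $o$, called the root, reports the result. Node $v$ holds $n_v\ge0$ observations $X_{v,j}$, and all $N=\sum_v n_v>0$ observations are i.i.d. We call $\mathbf n=(n_v)$ the allocation and write $n(A)=\sum_{v\in A}n_v$. For an $r$-dimensional estimating function $g$ and a hypothesized value $\theta_0$, put
$$S_v=\sum_{j\le n_v}g(X_{v,j};\theta_0),\qquad T=\sum_vS_v .$$
If $g(X;\theta_0)$ has mean zero and finite positive definite covariance $\Sigma$, the pooled empirical log-likelihood ratio statistic satisfies (Owen, 1990)
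$$R_N:=\max_\lambda\,2\sum_{v,j}\ln\{1+\lambda^\top g(X_{v,j};\theta_0)\}=N^{-1}T^\top\Sigma^{-1}T+o_p(1).\tag{1}$$
The first-order task is therefore to deliver $T$ to the root with error $o_p(\sqrt N)$.

The *input* of a node consists of its data and private randomness. A *protocol* has any finite number of steps. At step $t$, a prescribed node sends a prescribed neighbour a binary word $M_t$, computed from its input and the messages it has seen. The word belongs to a prefix-free code determined by the earlier messages on that link. This code may contain only the empty word, so steps can be skipped. Shared randomness may select among protocols, and the design may depend on $G$ and $\mathbf n$.

The *cost* is the expected total number of bits divided by $Kr$. If the root outputs $\widehat T$, the *loss* is $\mathrm E\|\widehat T-T\|^2/(rN)$.

Let $b(\mathbf n,\varepsilon)$ be the infimum of the costs of protocols with loss at most $\varepsilon$ in the *Gaussian model*, where $g(X;\theta)=X-\theta$ and $X\sim\mathcal N(\theta_0,I_r)$. Here $T$ is the score. For the best output, one minus the loss is the fraction of the trace of the Fisher information that reaches the root. Define
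$$b^*(\varepsilon)=\sup_{\mathbf n}b(\mathbf n,\varepsilon),\qquad \Gamma=\frac1K\sum_{v\in V}\sum_{s=0}^{D}\frac1{|B(v,s)|}.$$
Since $|B(v,s)|\ge s+1$ for $s\le D$, we have $1\le\Gamma\le1+\ln K$. Throughout, $\log$ has base 2, and $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 2.1.** *For every connected network, every $r\ge1$ and every $0<\varepsilon\le1/4$,*
$$c\{\Gamma+\log(1/\varepsilon)\}\le b^*(\varepsilon)\le C\{\Gamma+\log(1/\varepsilon)\}.$$

For a prescribed allocation, a protocol may save bits by ignoring a small, badly placed part of the sample. To describe this, for $m:V\to[0,\infty)$ set
$$\pi_v(m)=\sum_{s=0}^D\frac{m_v}{m(B(v,s))},$$
with $0/0=0$, and let
$$\Gamma(\mathbf n,\varepsilon)=\frac1K\min\Big\{\sum_vu_v\pi_v(\mathbf n):\ 0\le u_v\le1,\ \sum_v(1-u_v)n_v\le\varepsilon N\Big\}.$$
This is convex and nonincreasing in $\varepsilon\ge0$, and unchanged when $\mathbf n$ is rescaled. Write $\kappa(\varepsilon)=\log\{\log(2K)/\varepsilon\}$.

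**Theorem 2.2.** *For every connected network, every allocation, $0<\varepsilon<1$ and $0<\eta\le1$,*
$$c\eta^3\,\Gamma(\mathbf n,(1+\eta)\varepsilon)-C\le b(\mathbf n,\varepsilon)\le C\{\Gamma(\mathbf n,\varepsilon/8)+\kappa(\varepsilon)\}.$$

**Corollary 2.3.** *If all $n_v$ are equal, then $b(\mathbf n,\varepsilon)$ satisfies the bounds of Theorem 2.1 whenever $\varepsilon\le\Gamma/\{4\max_v\pi_v(\mathbf n)\}$.*

The term $\Gamma$ is needed even for a test with merely nontrivial local power.

**Theorem 2.4.** *Every connected network has an allocation with all $n_v\ge1$ such that the following holds for it and its integer multiples. Let $X\sim\mathcal N(\theta,I_r)$. Suppose a test computed at the root has rejection probabilities differing by $\Delta>0$ at $\theta_0$ and $\theta_0+h/\sqrt N$. Then, at some $\theta$ between these points, it uses at least $c(\Delta/\|h\|)^8\,\Gamma-C$ expected bits per node.*

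## 3. Algorithms

*Random rounding* replaces a number by one of its two neighbouring grid points, with probabilities that preserve its mean. Vectors are rounded coordinatewise. An integer $z$ is sent with a prefix-free code of length at most $C\log(2+z^2)$ (Elias, 1975).

### 3.1. The Spanning Tree Method

In a spanning tree rooted at $o$, let $s_v$ be the number of descendants of $v$, including $v$. Let $\tau$ be the minimum of $\sum_{v\ne o}\log(1+s_v)$ over spanning trees.

**Lemma 3.1.** *For every $m:V\to[1,\infty)$,*
$$cK\Gamma\le\tau\le C\Big\{m(V)+\sum_v\pi_v(m)\Big\}.$$
*In particular, $\tau\asymp K\Gamma$.*

**Algorithm 1.** Fix a spanning tree attaining $\tau$, and put $q=(\varepsilon N/K)^{1/2}$.

1. Each node randomly rounds $S_v/q$ to an integer vector.
2. Each node adds the vectors received from its children to its own. Unless it is the root, it sends the sum to its parent.
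3. The root multiplies its sum by $q$ to obtain $\widehat T$.

The tree does not depend on $\mathbf n$, $r$ or $\varepsilon$, and each of its links is used once.

**Theorem 3.2.** *Suppose each coordinate of $g(X;\theta_0)$ has variance at most $\sigma^2$ and mean at most $\mu/\sqrt N$ in absolute value. For every allocation and $0<\varepsilon<1$, Algorithm 1 has loss at most $\varepsilon$ and cost at most*
$$C\big[\Gamma+\log\{(2+\sigma^2+\mu^2)/\varepsilon\}\big].$$

Let $\widehat\Sigma$ be the average of $gg^\top$ over the root's own observations, and put $\widehat R_N=N^{-1}\widehat T^\top\widehat\Sigma^{-1}\widehat T$.

**Corollary 3.3.** *Fix a distribution satisfying the conditions of (1). Along any sequence of connected networks and allocations with $n_o\to\infty$, run Algorithm 1 with $\varepsilon=\varepsilon_N\to0$. Its cost is $O\{\Gamma+\log(1/\varepsilon_N)\}$, and*
$$\widehat R_N-R_N\overset{p}{\to}0,\qquad \widehat R_N\overset{d}{\to}\chi^2_r .$$
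*The first convergence also holds under contiguous alternatives.*

There is no restriction on the growth of $K$, and $\varepsilon_N$ may vanish arbitrarily slowly.

### 3.2. The One-Pass Method under Link Budgets

Small total traffic does not prevent congestion on a particular link. To treat link budgets, we use *one-pass protocols*. Such a protocol arranges $o$ and some of the nodes holding data in a tree rooted at $o$, which need not be a subgraph of $G$. Each member adds $S_v$ to the values received from its children. Each non-root member rounds the sum randomly and sends it to its parent along a path of $G$. The root outputs its sum.

**Theorem 3.4.** *Consider the Gaussian model with any connected network and any allocation. Let $0<\varepsilon<1/16$ and $0\le b_e\le K$ for $e\in E$. Suppose some protocol has loss at most $\varepsilon$ and sends at most $rb_e$ expected bits over each link $e$. Then a random choice among one-pass protocols has loss at most $16\varepsilon$ and sends at most $Cr\{b_e+\kappa(\varepsilon)\}$ expected bits over each link $e$.*

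## 4. Examples

The following orders come directly from the definition of $\Gamma$.

| Network | Order of $\Gamma$ |
|---|---|
| Path or ring | $\log K$ |
| Ring with links to the $w\le K/4$ nearest nodes on each side | $1+w^{-1}\log(K/w)$ |
| Square grid, complete binary tree, or bounded diameter | $1$ |
| Clique with an attached path of $L\le K/2$ nodes | $1+(L/K)\log L$ |

Fix $\varepsilon\le1/4$. By Theorem 2.1, a sequence of networks has bounded cost for all allocations if and only if $\Gamma$ is bounded. In the second row, this happens exactly when $w$ is at least of order $\log K$.

The choice of spanning tree matters. A depth-first tree of the complete graph is a path. The comb formed by the bottom row and all columns of a square grid is a breadth-first and shortest-path tree from a corner. Both trees have $\Gamma\asymp\log K$, while the original networks have $\Gamma\asymp1$. After either pruning, every protocol with small fixed loss pays an extra factor of order $\log K$, even with equal sample sizes (Corollary 2.3). The tree of Algorithm 1 avoids this factor.

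## 5. Discussion

Theorem 2.1 determines the cost up to constants on every network, for the least favourable allocation. For a prescribed allocation, and for link budgets, our bounds leave an additive $\log\log K$ term and a constant factor in the loss. We have not closed this gap.

The lower bounds are proved in the Gaussian model, so they apply in the minimax sense to any model containing it. They count expected bits in self-delimiting messages, and the timing of a message carries no information. The cost of learning the network is not counted. Finally, $\widehat R_N$ is computed at a given $\theta_0$ and agrees with empirical likelihood to first order. We do not claim that it inherits higher-order properties.

## Appendix: Proof of the Main Results

We repeatedly use the following fact. If all distances within $A\subset V$ are at most $s$, then $A\subset B(v,s)$ for each $v\in A$, and hence
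$$\sum_{v\in A}\frac{m_v}{m(B(v,s))}\le1.\tag{2}$$

### A.1. Proof of the lower bound in Theorem 2.2

The bound is convex in the loss, so we may condition on the shared randomness. We may also assume that the cost is finite.

**Step 1: conditional entropies.** For $A\subset V$, let $\partial_tA$ be the list of messages exchanged between $A$ and its complement before step $t$. Let $\mathcal O_t(A)$ be the $\sigma$-field generated by $\partial_tA$ and the inputs outside $A$. We omit $t$ at the end of the protocol. The field $\mathcal O_t(A)$ determines every earlier message with an endpoint outside $A$, so it decreases as $A$ grows.

Prescribing $\partial_tA$ imposes one condition on the inputs inside $A$ and another on those outside. Thus these two groups of inputs are independent given $\partial_tA$. This is the usual rectangle property.

If $M_t$ leaves $A$, put $h_t(A)=H(M_t\mid\mathcal O_t(A))$. Among sets that $M_t$ leaves, $h_t$ is nondecreasing. The code is $\mathcal O_t(A)$-measurable, so $0\le h_t(A)\le\mathrm E|M_t|$. Moreover,
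$$h_t(A)=h_t(Q)\quad\text{if $Q$ is the component of $A$ containing the sender.}\tag{3}$$
Indeed, $M_t$ is a function of $\partial_tQ$ and the inputs in $Q$, and $\sigma(\partial_tQ)\subset\mathcal O_t(A)\subset\mathcal O_t(Q)$. By the rectangle property, both sides equal $H(M_t\mid\partial_tQ)$.

**Step 2: slabs.** Call $\phi(v)=d(o,v)$ the level of $v$. For $L=4^k$, $k\ge1$, and an integer $a\ge1$, the *slab* of width $L$ starting at $a$ is $\{v:a\le\phi(v)<a+L\}$. For a component $Q$ of this slab, let
$$Q^\circ=\{v\in Q:\ a+L/4\le\phi(v)<a+3L/4\}.$$
Write $S_{Q^\circ}=(S_v)_{v\in Q^\circ}$. These variables are independent of the inputs outside $Q$, and a message sent from outside $Q$ at step $t$ is $\mathcal O_t(Q)$-measurable. The chain rule gives
$$I(S_{Q^\circ};\mathcal O(Q))=\sum_{t\text{ leaving }Q}I(S_{Q^\circ};M_t\mid\mathcal O_t(Q))\le\sum_{t\text{ leaving }Q}\{h_t(Q)-h_t(Q\setminus Q^\circ)\}.\tag{4}$$

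For a message between different levels, let $A_t^L$ consist of the $L$ consecutive levels that begin at the sender's level and extend away from the receiver's. The only slab of width $L$ that the message can leave is $A_t^L$. By (3), its term in (4) equals $h_t(A_t^L)-h_t(A_t^{L/4})$. These differences are nonnegative and telescope in $k$. Summing over all widths, slabs and components, we obtain
$$\sum_Q I(S_{Q^\circ};\mathcal O(Q))\le\sum_t\mathrm E|M_t|.\tag{5}$$

**Step 3: accuracy forces information.** The coordinates of the $S_v$ are independent, so each information in (5) is at least the sum of its $r$ coordinatewise versions. By convexity of $\Gamma(\mathbf n,\cdot)$, it suffices to bound the left side of (5) for one coordinate in terms of that coordinate's loss. We therefore take $S_v\sim\mathcal N(0,n_v)$ and $\mathrm E(\widehat T-T)^2\le\varepsilon N$. Put $\alpha_v=\mathrm E(\widehat TS_v)/n_v$, with $\alpha_v=1$ if $n_v=0$.

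For a set $Q\not\ni o$ and $v\in Q$, let $\xi_v^Q=\mathrm E(S_v\mid\mathcal O(Q))$. By the rectangle property, this is a function of $\partial Q$. Let $P_Q$ be the orthogonal projection of $\widehat T$ on the span of $\{\xi_v^Q:v\in Q\}$. Both $\widehat T$ and $P_Q$ are $\mathcal O(Q)$-measurable, so
$$\mathrm E(P_QS_v)=\mathrm E(P_Q\xi_v^Q)=\mathrm E(\widehat T\xi^Q_v)=n_v\alpha_v\qquad(v\in Q).$$

If $Q$ and $Q'$ are disjoint, then $\partial Q$ is $\mathcal O(Q')$-measurable. For $v\in Q$ and $u\in Q'$, it follows that
$$\mathrm E(\xi_v^Q\xi_u^{Q'})=\mathrm E(\xi_v^QS_u)=\mathrm E(S_vS_u)=0.$$
The last two equalities hold for every $u\notin Q$. Take disjoint sets $Q_i\not\ni o$, and let $V'$ be the complement of their union. Bessel's inequality gives
$$\mathrm E\widehat T^2\ge\sum_i\mathrm EP_{Q_i}^2+\sum_{u\in V'}n_u\alpha_u^2.$$
With $e(Q)=\mathrm E(P_Q-\sum_{v\in Q}S_v)^2$, expanding the squares yields
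$$\sum_ie(Q_i)+\sum_{u\in V'}n_u(1-\alpha_u)^2\le\varepsilon N.\tag{6}$$

Set $\lambda=\eta/8$. Call a slab component $Q$ *good* if $e(Q)\le n(Q)/\lambda$, and *bad* otherwise. A good component has $\mathrm EP_Q^2\le4n(Q)/\lambda$. If a Gaussian variable has correlation $\varrho$ with another variable, their mutual information is at least $-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. Applying this to $\sum_{v\in Q^\circ}\alpha_vS_v$ and $P_Q$ gives, for good $Q$,
$$I(S_{Q^\circ};\mathcal O(Q))\ge\frac{\lambda}{8}\sum_{v\in Q^\circ}\frac{n_v\alpha_v^2}{n(Q)}.\tag{7}$$

Choose $k_*$ with $4^{k_*}\ge K$, and let $\zeta$ be uniform modulo $4^{k_*}$. Select a slab of width $L\le4^{k_*}$ if it starts at $a\equiv\zeta\pmod L$. This has probability $1/L$. Any two components of selected slabs are nested or disjoint. Applying (6) to the maximal bad ones shows that their union holds at most $\lambda\varepsilon N$ observations.

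Let $p_v$ be the probability that $v$ lies in this union, and put $U=\{v:p_v\le1/4,\ \alpha_v\ge\lambda\}$. Markov's inequality and (6) with no sets $Q_i$ give
$$n(V\setminus U)\le\{4\lambda+(1-\lambda)^{-2}\}\varepsilon N\le(1+\eta)\varepsilon N.\tag{8}$$

Let $Q(v,L)$ be the component of $v$ in $\{u:|\phi(u)-\phi(v)|<L\}$. Suppose $v\in U$ and $L\le\phi(v)$. Then $v$ lies in a selected slab of width $L$, and its component $Q$ is contained in $Q(v,L)$. With probability at least $1/2-1/4$, this component is good and $v\in Q^\circ$. Hence (7) gives
$$\sum_QI(S_{Q^\circ};\mathcal O(Q))\ge\frac{\lambda^3}{32}\sum_{v\in U}\pi_v',\qquad \pi'_v=\sum_{k\ge1:\,4^k\le\phi(v)}\frac{4^kn_v}{n(Q(v,4^k))}.$$
Together with (5) and (8), the following lemma completes the proof. ∎

**Lemma A.1.** *For every $U\subset V$, $\ \sum_{v\in U}\pi_v(\mathbf n)\le192\sum_{v\in U}\pi'_v+CK$.*

The argument charges each failure of one-dimensional behaviour to a portion of the graph, in the spirit of Jones (1990).

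*Proof.* Grouping the radii gives
$$\pi_v(\mathbf n)\le256+192\sum_{L}\frac{Ln_v}{n(B(v,64L))},$$
where $L=4^k$, $k\ge1$, and $64L\le D$. By (2), the terms with $\phi(v)<L$ sum over $v$ and $L$ to at most $\sum_LL\le K$. If $\phi(v)\ge L$ and $Q(v,L)\subset B(v,8L)$, the term is at most the corresponding term of $\pi_v'$. Call the remaining nodes *$L$-wide*.

Take a maximal set of $L$-wide nodes with mutual distances exceeding $24L$, and let $q_k$ be its size. The $L$-wide nodes are covered by $q_k$ sets of diameter at most $48L$. By (2), their terms sum to at most $Lq_k$. It remains to prove that $\sum_k4^kq_k\le2K$.

Within each level, choose a maximal set with mutual distances at least $4^k$. Doing this for decreasing $k$ makes these sets nested. Let $Z_k$ be their union over levels, so that $Z_{k+1}\subset Z_k$.

Let $v$ be $L$-wide. By connectedness, some $u\in Q(v,L)$ has $d(u,v)=8L$. Since $8L\le\phi(u)+\phi(v)<2\phi(v)+L$, we have $\phi(v)>3L$. Consider any of the $L$ levels $a$ with $\phi(v)-2L<a\le\phi(v)-L$. Shortest paths to $o$ reach level $a$ in fewer than $2L$ steps from $v$, and in fewer than $3L$ steps from $u$. Each node so reached is at distance less than $L$ from a point of $Z_k$ on level $a$.

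We thus obtain two points of $Z_k\cap B(v,12L)$ on level $a$ whose distance lies strictly between $L$ and $15L$. They cannot both belong to $Z_{k+2}$. So $B(v,12L)$ contains at least $L$ points of $Z_k\setminus Z_{k+2}$. These balls are disjoint for the $q_k$ chosen nodes. Therefore
$$\sum_k4^kq_k\le\sum_k|Z_k\setminus Z_{k+2}|\le2K.\qquad∎$$

### A.2. A routing lemma

Both upper bounds use the next lemma. Aggregation through successively sparser sets is standard in network design with concave costs; see Goel and Estrin (2005). What we need is a bound in terms of ball volumes. The forests below need not be subgraphs of $G$, and an edge $xy$ has length $d(x,y)$.

**Lemma A.2.** *Let $m:V\to[0,\infty)$, $W\subset U\subset V$ and $\delta>0$. Suppose that for all $w\in W$ and $0\le s\le D$,*
$$m(U\cap B(w,2s))\ge\tfrac12m(B(w,s)),\qquad m(B(w,s))\ge\delta(s+1).\tag{9}$$
*Let $\beta_j$ be integers with $2\le\beta_j\le\beta_{j+1}\le2\beta_j$ and $16^{-\beta_0}\le\delta$. Put $\rho_0=1$ and $\rho_{j+1}=16^{\beta_j}\rho_j$, and let $J$ be the first index with $\rho_J>D$.*

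*There are sets $W\cup\{o\}=Y_0\supset\dots\supset Y_J=\{o\}$ and, for each $j<J$, a forest on $Y_j$ with root set $Y_{j+1}$, depth at most $16^{\beta_j}$ and edges shorter than $\rho_{j+1}$. The total lengths $\ell_j$ of these forests satisfy*
$$\sum_{j<J}\beta_j\ell_j\le C\Big\{\sum_{v\in U}\pi_v(m)+\beta_0K+\beta_J|V\setminus W|+m(V)\sum_{j<J}\beta_j16^{-\beta_j}\Big\}.\tag{10}$$

*Proof.* For decreasing $j$, extend $Y_{j+1}$ to a maximal subset $Y_j$ of $W\cup\{o\}$ with mutual distances at least $\rho_j$. Take a minimum spanning forest on $Y_j$ with root set $Y_{j+1}$, and call its length $\ell'_j$. Every point of $Y_j$ is at distance less than $\rho_{j+1}$ from $Y_{j+1}$, so all edge lengths lie in $[\rho_j,\rho_{j+1})$.

Some residue class of depths modulo $16^{\beta_j}$ contains at most a fraction $16^{-\beta_j}$ of the non-root vertices. Attach these vertices directly to their nearest roots. The depth becomes at most $16^{\beta_j}$, and the added length is at most $\rho_j|Y_j\setminus Y_{j+1}|\le\ell_j'$. Thus $\ell_j\le2\ell_j'$. A tour around a spanning tree of $G$ shows that $\ell'_0\le2K$.

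Fix $1\le j<J$, and write $\rho=\rho_j$ and $\beta=\beta_{j-1}$. For $t=\rho,2\rho,4\rho,\dots,\rho_{j+1}/2$, join points of $Y_j$ at distance less than $t$. Let $\nu(t)$ count the resulting clusters that avoid $Y_{j+1}$. By Kruskal's algorithm, exactly $\nu(t)$ edges of the minimum forest have length at least $t$. Hence $\ell'_j\le\sum_t2t\nu(t)$.

For each counted cluster, take a shortest path from it to the rest of $Y_j$. This path has length at least $t$. Keep the segment consisting of its $i$-th nodes for $t/4<i\le3t/8$. The $i$-th node is at distance exactly $i$ from $Y_j$.

Segments with the same $t$ are at least $t/4$ apart. Segments with different $t$ are more than $\rho/8$ apart, as their distances from $Y_j$ show. The union $F$ of all segments therefore satisfies
$$\ell_j'\le16|F|,\qquad |F\cap B(v,s)|\le2s+1\quad(v\in V,\ s\le\rho/16).\tag{11}$$
We count the points $x\in F$ in three groups.

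*(i) Points with $d(x,W)>\rho_{j-1}/2$.* Counted clusters lie in $W$, so also $d(x,W)<\rho_{j+1}/2$. A node outside $W$ thus belongs to this group for at most two values of $j$.

*(ii) Points with $m(B(x,\rho/16))>16^\beta\rho$.* By (11), $\sum_{x\in F}m(B(x,\rho/16))\le\rho\,m(V)$. There are at most $16^{-\beta}m(V)$ such points.

*(iii) The remaining points, forming a set $F'$.* Let $s$ range over the $\beta-1$ values $\rho_{j-1},16\rho_{j-1},\dots,\rho/256$. For $x\in F'$, the second condition in (9) gives $m(B(x,\rho_{j-1}))\ge\delta\rho_{j-1}/2$. Hence
$$\prod_s\frac{m(B(x,s))}{m(B(x,16s))}\ge\frac\delta2\,16^{-2\beta}\ge16^{-8(\beta-1)}.$$
By the arithmetic–geometric mean inequality, these ratios sum to at least $16^{-8}(\beta-1)$.

The first condition in (9), at a point of $W$ nearest to $x$ and at radius $2s$, gives $m(U\cap B(x,8s))\ge m(B(x,s))/2$. Consequently,
$$\frac{m(B(x,s))}{m(B(x,16s))}\le2\sum_{v\in U\cap B(x,8s)}\frac{m_v}{m(B(v,8s))}.$$
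Summing over $s$ and $x\in F'$, and using (11), we get
$$\beta|F'|\le C\sum_{v\in U}\sum_s\frac{s\,m_v}{m(B(v,8s))}.$$
Different $j$ use different powers $s$ of 16, all with $8s\le D$. The right sides therefore sum over $j$ to at most $C\sum_{v\in U}\pi_v(m)$.

Since $\beta_j\le2\beta_{j-1}$, the three counts give (10). ∎

### A.3. Proof of Lemma 3.1

For the lower bound, fix a spanning tree and $s\ge1$. Let $t_s$ count the non-root nodes with $s_v\ge s$. Some residue class of depths modulo $s$ contains at most $t_s/s$ of them. Following ancestors shows that every node is within distance $2s$ of one of these nodes or of the root. By (2), $\sum_v|B(v,s')|^{-1}\le1+t_s/s$ for $s'\ge4s$. Hence
$$K\Gamma\le4K+4\sum_{1\le s\le D/4}(1+t_s/s)\le C\sum_{v\ne o}\log(1+s_v).$$

For the upper bound, apply Lemma A.2 with $W=U=V$, $\delta=1$ and $\beta_j=2^{j+1}$. Send one unit of flow from each node to $o$ through the forests, replacing forest edges by shortest paths. Since $\rho_{j+1}\le16^{2\beta_j}$, each unit crosses at most $16^{3\beta_j}$ links in forest $j$.

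Charge $\log(1+f)$ to a directed link carrying flow $f$. This function is subadditive, and $\log(1+f)\le\log(1+x)+2f/x$ for $x>0$. Taking $x=16^{4\beta_j}$ in forest $j$ bounds the total charge by
$$\sum_{j<J}\big(C\beta_j\ell_j+2K16^{-\beta_j}\big)\le C\Big\{m(V)+\sum_v\pi_v(m)\Big\}.$$
The charge is concave and increasing, so it is minimized at an extreme point of the polyhedron of feasible flows (Zangwill, 1968). The support of an extreme flow contains no undirected cycle. Every non-root node has unit supply, so this support is a spanning tree directed towards $o$, with flows $s_v$. This proves the upper bound. Taking $m\equiv1$ gives $\tau\asymp K\Gamma$. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.3

Given the data, the rounding errors are independent and centred. Thus $\mathrm E\|\widehat T-T\|^2\le rKq^2/4\le r\varepsilon N$.

Let $n_v^+$ be the number of observations in the subtree of $v$, and put $x_v=Kn_v^+/(Ns_v)$. Each integer sent by $v$ has second moment at most
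$$(\sigma^2+\mu^2)n_v^+/q^2+s_v=s_v\{1+(\sigma^2+\mu^2)x_v/\varepsilon\}.$$
By Jensen's inequality, its expected length is at most
$$C\big[\log(1+s_v)+\log(1+x_v)+\log\{(2+\sigma^2+\mu^2)/\varepsilon\}\big].$$
The maximal subtrees with $x_v>y$ are disjoint, so they contain at most $K/y$ nodes in total. Hence $|\{v:x_v>y\}|\le K/y$, and integration gives $\sum_v\log(1+x_v)\le CK$. Lemma 3.1 now proves Theorem 3.2.

In the corollary, $\widehat T-T=o_p(\sqrt N)$ and $\widehat\Sigma\to\Sigma$ in probability. The conclusions follow from (1), the central limit theorem and the definition of contiguity. ∎

### A.5. Proof of the upper bound in Theorem 2.2

Let $m=K\mathbf n/N$ and $\delta=\varepsilon/8$. Take $(u_v)$ attaining $\Gamma(\mathbf n,\varepsilon/8)$, and put $U=\{v:u_v\ge1/2\}$. Then
$$m(V\setminus U)\le\varepsilon K/4,\qquad\sum_{v\in U}\pi_v(m)\le2K\Gamma(\mathbf n,\varepsilon/8).$$
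Let $W$ consist of the points of $U$ that satisfy (9) at every radius. We first bound the mass of $U\setminus W$.

If $x\in U$ fails the first condition at radius $s_x$, then $m(U\cap B(x,2s_x))<m(B(x,s_x)\setminus U)$. Select disjoint balls $B(x,s_x)$ greedily, in decreasing order of radius. Their doubles cover all such points. These points therefore have mass at most $m(V\setminus U)$.

If $x$ fails the second condition at radius $s_x$, then $m(B(x,s_x))<2\delta|B(x,\lfloor s_x/2\rfloor)|$. The same selection, applied to the balls $B(x,\lfloor s_x/2\rfloor)$, bounds the mass of these points by $2\delta K$. Altogether, $n(V\setminus W)\le3\varepsilon N/4$.

Let $\beta$ be the least integer that is at least 2 and satisfies $16^\beta\ge8\log(2K)/\varepsilon$. Apply Lemma A.2 with $\beta_j\equiv\beta$. Here $\beta\le C\kappa(\varepsilon)$ and $J\le\log(2K)$, so $J16^{-\beta}\le\varepsilon/8$. The forests form a tree on $W\cup\{o\}$ of depth at most $J16^\beta$.

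Run the one-pass protocol on this tree, sending messages along shortest paths. A node $y$ whose subtree holds $n_y^+$ observations rounds to multiples of $16^{-\beta}(n_y^+)^{1/2}$. Given the data, the rounding errors are martingale differences. By the depth bound, their total variance per coordinate within the subtree of $y$ is at most
$$J16^{\beta}\cdot16^{-2\beta}n_y^+\le\varepsilon n_y^+/8.$$
The loss is thus at most $3\varepsilon/4+\varepsilon/8$. Each transmitted integer has second moment at most $2\cdot16^{2\beta}$, and hence expected length at most $C\beta$. By (10), the expected total number of bits is at most
$$Cr\sum_j\beta\ell_j\le CrK\{\Gamma(\mathbf n,\varepsilon/8)+\kappa(\varepsilon)\}.\qquad∎$$

### A.6. Proofs of Theorem 2.1, Corollary 2.3 and Theorem 2.4

Theorem 3.2 gives the upper bounds. For the lower bounds, we construct an allocation in which no substantial part of the sample is cheap to collect.

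The map $m\mapsto(\max\{1,\pi_v(m)\})_{v\in V}$ is continuous from $[1,K]^V$ to itself. By Brouwer's theorem it has a fixed point $m$. Put $n_v^*=\lceil m_v\rceil$ and $N^*=\sum_vn_v^*$. Since $\pi_v(m)\le m_v$, Lemma 3.1 gives $N^*\ge cK\Gamma$.

If $m_v>1$, then $\sum_s1/m(B(v,s))=1$. As $\mathbf n^*\le2m$, this implies $\pi_v(\mathbf n^*)\ge n_v^*/2$. Thus $\pi_v(\mathbf n^*)\ge(n_v^*-1)/2$ for every $v$, and
$$\Gamma(\mathbf n^*,\varepsilon)\ge\frac{(1-\varepsilon)N^*-K}{2K}\ge c(1-\varepsilon)\Gamma-\frac12\qquad(0\le\varepsilon\le1).\tag{12}$$
Theorem 2.2 with $\eta=1$ now gives $b^*(\varepsilon)\ge c\Gamma-C$ for $\varepsilon\le1/4$.

Next take equal sample sizes. By the chain rule used in (4), node $v\neq o$ sends at least $I(S_v;\mathcal O(\{v\}))$ expected bits. Each coordinate contributes at least $\frac12\log\{n_v/e(\{v\})\}$ to this information, by the Gaussian rate–distortion bound. Apply (6) to these singletons, and use Jensen's inequality over nodes, coordinates and shared randomness. For $\varepsilon\le1/4$, we obtain
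$$b(\mathbf n,\varepsilon)\ge\frac{K-1}{2K}\log\frac{K-1}{\varepsilon K}\ge\frac18\log\frac1\varepsilon.\tag{13}$$
The right side is at least $1/4$, so it absorbs the additive constant in the preceding bound. This proves Theorem 2.1.

Under the conditions of Corollary 2.3, we have $\varepsilon\le1/4$ and
$$\Gamma(\mathbf n,2\varepsilon)\ge\Gamma-2\varepsilon\max_v\pi_v(\mathbf n)\ge\Gamma/2.$$
Theorem 2.2 and (13) prove the corollary.

For Theorem 2.4, use any multiple of $\mathbf n^*$, and let $\psi\in[0,1]$ be the test. The derivative of $s\mapsto\mathrm E_{\theta_0+sh/\sqrt N}\,\psi$ is $\operatorname{Cov}(\psi,h^\top T/\sqrt N)$. By the mean value theorem, it has absolute value $\Delta$ at some intermediate $\theta$. Since $\operatorname{Var}\psi\le1/4$, the squared correlation there is at least $\gamma=4\Delta^2/\|h\|^2$.

Regard $h^\top(X_{v,j}-\theta)/\|h\|$ as scalar data, and the orthogonal components as private randomness. An affine function of $\psi$ then has loss at most $1-\gamma$. Theorem 2.2 with $r=1$ and $\eta=\gamma/2$, followed by (12), gives at least
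$$c\gamma^3\,\Gamma(\mathbf n^*,1-\gamma/2)-C\ge c\gamma^4\Gamma-C$$
bits per node. ∎

### A.7. Proof of Theorem 3.4

Let $(w_e)$ be a probability vector on $E$. Put $\Lambda=K|E|$ and $L_e=\lfloor\Lambda w_e\rfloor+1$. Replace each link $e$ by a path of $L_e$ links, giving no data to the new nodes. The resulting network $G'$ has $K'\le2\Lambda\le K^3$ nodes.

By forwarding messages, the given protocol runs on $G'$ with loss at most $\varepsilon$. Its expected number of bits is at most
$$r\sum_eL_eb_e\le r\Lambda\Big(\sum_ew_eb_e+1\Big).$$
The lower bound of Theorem 2.2, applied to $G'$, gives
$$K'\,\Gamma_{G'}(\mathbf n,2\varepsilon)\le C\Lambda\Big(\sum_ew_eb_e+1\Big).$$
Section A.5 then supplies a one-pass protocol on $G'$ with loss at most $16\varepsilon$ and at most $Cr\Lambda\{\sum_ew_eb_e+\kappa(\varepsilon)\}$ expected bits.

By (9), each non-root member of its tree holds data and is therefore an original node. Its messages follow shortest paths between original nodes, so they traverse whole subdivided links. It is thus a one-pass protocol on $G$. Since $L_e\ge\Lambda w_e$, its expected loads $rb_e'$ satisfy
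$$\sum_ew_eb_e'\le C\sum_ew_e\{b_e+\kappa(\varepsilon)\}.$$

Only finitely many vectors $(L_e)$ occur, so finitely many one-pass protocols suffice for all $w$. By von Neumann's minimax theorem, some mixture of them has expected load at most $Cr\{b_e+\kappa(\varepsilon)\}$ on every link. Its loss is at most $16\varepsilon$. ∎
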